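# A Sample-complexity Threshold at 1 − 1/e for Fair Influence Maximization in Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair influence maximization selects $k$ seeds in an $n$-node network so that each of $g$ groups is well covered. The attribute-based sampling of Lin et al. (2023) draws $\Omega(k\log n/\alpha)$ reverse reachable (RR) sets for every group, where $\alpha$ is the attainable coverage of the worst-off group. We study when the resulting factor $g$ is necessary for algorithms that learn a directed independent cascade network only through RR sets. Our tight bounds assume that $k$ exceeds a constant, that $k,g\le n^{1/100}$, and that $\alpha$ lies between $n^{-1/5}$ and a small constant.

For the maximin objective, every fixed ratio below $1-1/e$ takes $\Theta(k\log n/\alpha)$ RR sets in total, provided $g$ is at most a small constant times $k$. Every fixed ratio between $1-1/e$ and $1$ takes $\Theta(gk\log n/\alpha)$, even with adaptive sampling and unlimited computation. For small constant ratios, the same jump occurs as $g/k$ crosses $1$. The factor $g$ is also necessary for every constant-factor approximation of the disparity-penalized objective of Lin et al. at its default penalty. In undirected networks, we prove it necessary for maximin ratios close to $1$ when $g\le k$ and $\alpha\le n^{-1/9}$.

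## 1. Introduction

Campaigns in social networks usually start from a few seed users and rely on word of mouth. Kempe, Kleinberg, and Tardos (2003) showed that a greedy choice of $k$ seeds approximates the largest expected spread within $1-1/e-\epsilon$. On large networks this choice is made from random reverse reachable (RR) sets, and generating them is the main cost.

A large total spread can leave some communities almost untouched. Lin et al. (2023) therefore introduced attribute-based reverse influence sampling (ABRIS), which keeps a separate collection of RR sets for each of the $g$ groups. Their Theorems 4.4 and 4.5 make each collection large enough to evaluate every seed set. For a feasible target fraction $\alpha$, Theorem 4.5 asks for at least $2\log\binom nk/(\epsilon^2\alpha)$ RR sets per group. Their Theorem 4.6 then gives every group about $(1-1/e)^2\alpha$ when $g=o(k/\log^3k)$. Fairness thus multiplies the number of samples by $g$. We ask how far this can be improved.

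A toy example explains the answer. Suppose there are $g$ campaign plans, and plan $j$ serves every community except community $j$. One unknown community can also be reached cheaply through a few obscure users. A planner who finds these users can combine them with the matching plan and serve everyone, but finding them requires a thorough survey of many communities. The alternative is to blend the plans. Seeds from different plans overlap, and the blend loses a $1/e$ fraction of the coverage. We show that this example captures the worst case.

There are two difficulties. The first is to produce a single good seed set when most groups have been sampled too lightly to evaluate all seed sets. The second is to rule out every way of mixing the plans, for an algorithm that samples adaptively and may seed any node.

Our contributions are as follows. The tight bounds hold in the parameter range stated in the abstract.

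- We give a polynomial-time algorithm with maximin ratio $1-1/e-\epsilon$ that uses $O(k\log n/(\epsilon^2\alpha))$ RR sets in total whenever $g\le c\epsilon^3k$, for an absolute constant $c$. It does not need to know $\alpha$.
- We prove that every fixed ratio above $1-1/e$ needs $\Omega(gk\log n/\alpha)$ RR sets in directed networks. No complexity assumption is used.
- We find a second threshold in $g/k$. For $g\le(1-\delta)k$, some constant ratio is attainable without the factor $g$. For $g\ge(1+\delta)k$, none is.
- We show that the factor $g$ is needed in directed networks for the objective of Lin et al. with penalty $\gamma>0$, at every ratio above $\max\{0,1-\gamma\}$. It is also needed in their undirected model for maximin ratios close to $1$, when $g\le k$ and $\alpha\le n^{-1/9}$.

## 2. Related Work

We first review sampling for a single objective, and then work on several groups.

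### 2.1 Influence Maximization Problem

Reverse influence sampling is due to Borgs, Brautbar, Chayes, and Lucier (2014). Tang, Xiao, and Shi (2014) showed that $O(k\log n/(\epsilon^2\alpha))$ RR sets suffice for one group. Kehne (2026) proved a tight bound for additive approximation of maximum coverage from one distribution. Seddighin (2026) and Zhang (2026) removed the factor $k$ from the running time for a single objective. Feige (1998) showed that beating $1-1/e$ for coverage is NP-hard. With one group this barrier is purely computational, since the same order of samples supports every fixed ratio below $1$.

### 2.2 Fair Influence Maximization

Tsang et al. (2019) studied the maximin objective. With value oracles, Udwani (2021) obtained a ratio tending to $1-1/e$ for $g=o(k/\log^3k)$. Spaeh and Miyauchi (2025) obtained $1-1/e-\epsilon$ for $k=\Omega(\epsilon^{-3}g\log g)$. Supplying such oracles by uniformly accurate estimates incurs the factor $g$, as in ABRIS. Rui et al. (2025) also sample each group separately, and guarantee about $(1-1/e)/g$ in general networks. Becker et al. (2022) allow lotteries over seed sets.

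The closest work on sample size is in multi-distribution learning. The bound of Haghtalab, Jordan, and Zhao (2022) implies that $O((k\log n+g\log g)/\epsilon^2)$ adaptive samples give a *lottery* with additive error $\epsilon$. Zhang et al. (2024) constructed a hypothesis class for which returning a single near-optimal hypothesis costs an extra factor $g$. Their bound does not concern coverage functions or locate a critical ratio. We use the two-player sampling scheme of the former paper. Our lower bounds share with the latter the idea that a single output must be checked against many distributions.

## 3. Problem Formulation

Table 1 lists the main notation.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $n,k,g$ | Number of nodes, budget, number of groups |
| $u_i(S)$ | Expected fraction of group $i$ reached by $S$ |
| $\alpha^*$ | The optimum $\max_{\lvert S\rvert\le k}\min_i u_i(S)$ |
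| $\alpha$ | A lower bound on $\alpha^*$ |
| $F_\gamma(S)$ | Total spread minus the disparity penalty |
| $\theta_\rho$ | Number of RR sets needed for ratio $\rho$ |

In an independent cascade (IC) network, each arc is live independently with its own probability. A seed set reaches all nodes on live paths from it. In an undirected network, an edge is live in both directions or in neither. Networks are directed unless stated otherwise, and seed sets have at most $k\le|V|$ nodes.

The groups are nonempty sets $V_1,\dots,V_g\subseteq V$. An RR set of group $i$ is the set $R$ of nodes that reach a uniformly random root in $V_i$, in a fresh sample of the live arcs. Thus
$$u_i(S)=\Pr[R\cap S\ne\emptyset].$$

**Definition 3.1 (Sample complexity).** A *sampling algorithm* knows $V$, the groups and $k$. It repeatedly chooses a group, based on all earlier observations, and receives an RR set of that group with its root. It then returns a seed set. Its computation is unrestricted.

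Let $\theta_\rho=\theta_\rho(n,k,g,\alpha)$ be the least worst-case number of draws with which such an algorithm achieves $\min_iu_i(S)\ge\rho\alpha^*$ with probability at least $2/3$, on every instance with at most $n$ nodes, $g$ groups, budget $k$ and $\alpha^*\ge\alpha$.

The four theorems below assume
$$k\ge k_0,\qquad \max\{k,g\}\le n^{1/100},\qquad n^{-1/5}\le\alpha\le\alpha_0. \tag{1}$$
The positive constants $k_0,\alpha_0$ and those in $\Theta(\cdot)$ depend only on the quantities fixed in each theorem. We have not optimized the exponents.

**Theorem 3.1.** *Fix $\rho\in(0,1)$ and assume (1).*

*(a) If $\rho<1-1/e$, there is $c_\rho>0$ such that $\theta_\rho=\Theta(k\log n/\alpha)$ for all $g\le c_\rho k$.*

*(b) If $\rho>1-1/e$, then $\theta_\rho=\Theta(gk\log n/\alpha)$.*

**Theorem 3.2.** *Fix $\delta,\rho\in(0,1)$ and assume (1). There is an absolute constant $c>0$ such that:*

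*(a) If $g\le(1-\delta)k$ and $\rho\le c\delta/\ln(2/\delta)$, then $\theta_\rho=\Theta(k\log n/\alpha)$.*

*(b) If $g\ge(1+\delta)k$, then $\theta_\rho=\Theta(gk\log n/\alpha)$.*

The sampling bounds of Lin et al. hold for directed networks, but their model is undirected. The factor $g$ is needed there too.

**Theorem 3.3.** *Fix $\rho\in(1-10^{-10},1)$. Assume (1), $g\le k$ and $\alpha\le n^{-1/9}$. Then $\theta_\rho=\Theta(gk\log n/\alpha)$ even when the instances are restricted to undirected networks.*

When the groups partition $V$, the objective of Lin et al., whose default penalty is $\gamma=1$, is
$$F_\gamma(S)=\sum_i|V_i|u_i(S)-\gamma|V|\Big(\max_iu_i(S)-\min_iu_i(S)\Big).$$

**Theorem 3.4.** *Fix $\gamma>0$ and $\max\{0,1-\gamma\}<\rho<1$, and assume (1). There is a constant $K$ for which the following holds. Consider instances with at most $n$ nodes whose groups partition $V$, with $\max_SF_\gamma(S)\ge\alpha|V|$ and $u_i(S)\le K\alpha$ for all groups and seed sets. On these instances, $\Theta(gk\log n/\alpha)$ RR sets are necessary and sufficient to find a $\rho$-approximate maximizer of $F_\gamma$ with probability $2/3$.*

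Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 4. The On-demand Sampling Framework

Our algorithm has two phases. The first finds a fractional seed set while directing samples toward poorly served groups. The second rounds it and lets each group repair its own deficit.

### 4.1 Preliminary

We use a standard martingale form of the Chernoff bound.

**Lemma 4.1.** *Let $\xi_t\in[0,1]$ be adapted random variables with conditional means $m_t$. Let $\eta\in(0,1)$ and $\Lambda>0$. Each of the following holds for all $T$ simultaneously with probability at least $1-e^{-\Lambda}$:*
$$\sum_{t\le T}\xi_t\ge(1-\eta)\sum_{t\le T}m_t-\frac\Lambda\eta,\qquad\qquad \sum_{t\le T}m_t\ge(1-\eta)\sum_{t\le T}\xi_t-\frac\Lambda\eta .$$

*Proof.* By convexity, $\exp(a\sum\xi_t-(e^a-1)\sum m_t)$ is a nonnegative supermartingale for every real $a$. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Take $a=-\eta$ and $a=\ln(1+\eta)$, and note that $1-e^{-\eta}$ and $\ln(1+\eta)$ are both at least $\eta(1-\eta)$. □

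The next lemma is the union-bound argument of Lin et al., with relative error.

**Lemma 4.2.** *Under (1), $O(gk\log n/\alpha)$ RR sets suffice for every fixed maximin ratio $\rho<1$, and for the task in Theorem 3.4.*

*Proof.* Put $\Lambda=\ln(6g(n+1)^k)$ and draw $\lceil\Lambda/(\eta^2\alpha)\rceil$ RR sets per group. Let $\hat u_i(S)$ be the fraction of those of group $i$ that meet $S$. By Lemma 4.1, with probability at least $2/3$, all groups and seed sets satisfy
$$\hat u_i(S)\ge(1-\eta)u_i(S)-\eta\alpha,\qquad u_i(S)\ge(1-\eta)\hat u_i(S)-\eta\alpha.$$
A maximizer of $\min_i\hat u_i$ then has ratio at least $1-4\eta$.

In Theorem 3.4, these inequalities give $|\hat u_i-u_i|\le2\eta(K+1)\alpha$ for $\eta\le1/2$. The quantity $F_\gamma/|V|$ is $(1+2\gamma)$-Lipschitz in $(u_i)_i$ for the maximum norm. Hence the empirical maximizer succeeds when $\eta$ is a small constant. □

### 4.2 Sampling and Influence Estimation

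For the rest of this section, $n=|V|$, $g<k$ and $0<\eta\le1/20$. We do not assume (1). Seeding one node of each group shows that $\alpha^*\ge1/n$.

For $x\in\mathbb R_{\ge0}^V$, write $x(R)=\sum_{v\in R}x(v)$. We use the usual concave relaxation of coverage (Ageev & Sviridenko, 2004),
$$L_i(x)=\mathbb E\min\{1,x(R)\},$$
where $R$ is an RR set of group $i$. Algorithm 1 plays a Winnow update on nodes (Littlestone, 1988) against multiplicative weights on groups, following the scheme of Haghtalab et al. (2022).

**Algorithm 1: FractionalSeeds$(\eta)$**

1. Set $\Lambda=8k\ln n$, $y(v)=1$ for all nodes, and $z(i)=1$ for all groups.
2. For $t=1,2,\dots$:
   - Set $x_t=ky/\|y\|_1$ and $w_t=z/\|z\|_1$.
   - Choose a group according to $w_t$ and draw an RR set $R_t$ from it. Put $\ell_t=\min\{1,x_t(R_t)\}$. If $\ell_t<1$, multiply $y(v)$ by $1+\eta$ for all $v\in R_t$.
   - Choose a uniform group $j_t$ and draw an RR set $R'_t$ from it. Put $\ell'_t=\min\{1,x_t(R'_t)\}$. Multiply $z(j_t)$ by $1-\eta\ell'_t$.
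3. Stop at the first $T$ with $A:=\sum_{t\le T}\ell_t\ge\Lambda/\eta^2$. Return $\bar x=\frac1T\sum_{t\le T}x_t$ and $\beta=(1-8\eta)A/T$.

**Lemma 4.3.** *With probability at least $0.98$, Algorithm 1 stops after $O(k\log n/(\eta^2\alpha^*))$ rounds and*
$$\min_iL_i(\bar x)\ge\beta\ge(1-12\eta)\alpha^*.$$

*Proof.* Let $S^*$ be optimal with $|S^*|=k$, and let $\chi_t$ indicate that $R_t$ meets $S^*$. Write $P\succeq Q$ for $P\ge(1-\eta)Q-\Lambda/\eta$. We claim that, for all $i$ and all $T$,
$$\begin{aligned}\sum_tL_i(x_t)&\succeq g\sum_{t:j_t=i}\ell'_t\succeq g\sum_tw_t(j_t)\ell'_t\succeq\sum_t\sum_jw_t(j)L_j(x_t)\\&\succeq\sum_t\ell_t\succeq\sum_t\chi_t\succeq\alpha^*T,\end{aligned}\tag{2}$$
where the sums run over $t\le T$.

The first and third relations follow from Lemma 4.1 with parameter $\Lambda/g$. The fourth and sixth follow from it with parameter $\Lambda$. The total failure probability is at most $(g+3)n^{-8}<0.02$.

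For the second relation, the update of $z$ gives
$$-\frac{\eta}{1-\eta}\sum_{t:j_t=i}\ell'_t\le\ln z(i)\le\ln\|z\|_1\le\ln g-\eta\sum_tw_t(j_t)\ell'_t,$$
and $g\ln g\le\Lambda$.

For the fifth, let $U$ be the set of rounds with $\ell_t<1$. Each of these multiplies $\|y\|_1$ by $1+\eta\ell_t/k$, so
$$\ln(1+\eta)\sum_{t\in U}\chi_t\le\sum_{v\in S^*}\ln y(v)\le k\ln\|y\|_1\le k\ln n+\eta\sum_{t\in U}\ell_t .$$
In all other rounds $\ell_t=1\ge\chi_t$. This proves (2).

The last two relations in (2) force the algorithm to stop. At that time $\Lambda/\eta\le\eta A$, so they give $A/T\ge(1-4\eta)\alpha^*$. This bounds $\beta$ from below. It also bounds $T$, since $A\le\Lambda/\eta^2+1$. The first four relations give $\sum_tL_i(x_t)\ge(1-8\eta)A$, and concavity yields $L_i(\bar x)\ge\beta$. □

### 4.3 Node Selection

Random rounding of $\bar x$ serves each group in expectation. We show that a few greedy steps, of the kind used in ABRIS-G, repair an unlucky group.

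We need the convex distance inequality of Talagrand (1995). For an event $B$ of positive probability in a finite product probability space, define
$$d(\mathbf v,B)=\sup_{c\ge0,\ \|c\|_2\le1}\ \min_{\mathbf v'\in B}\ \sum_{t:v_t\ne v'_t}c_t.$$
The inequality states that $\mathbb E\exp(d(\mathbf v,B)^2/4)\le1/\Pr[B]$. Balcan and Harvey (2018) used this method for submodular functions with bounded marginal gains. In the next lemma, the greedy steps replace that assumption.

**Lemma 4.4.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$. Let $X=\{v_1,\dots,v_r\}$ consist of independent random nodes, with $\mathbb Ef(X)\ge\mu>b>0$. Obtain $Y$ from $X$ by adding a node of largest marginal gain $s$ times, with a fixed rule for ties. Then*
$$\Pr[f(Y)<b]\le\exp\Big(-\frac{s(\mu-b)^2}{4b\mu}\Big).$$

*Proof.* The bound decreases in $\mu$, so assume $\mu=\mathbb Ef(X)$. Let $B$ be the set of sequences for which $f(Y)<b$, and assume $\Pr[B]>0$.

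Take $\mathbf v'\in B$, with greedy result $Y'$. Its $s$ greedy gains are nonincreasing and sum to less than $b$. Hence every node has marginal gain at most $b/s$ on $Y'$.

For an arbitrary sequence $\mathbf v$, put
$$c_t=\min\{b/s,\ f(\{v_1,\dots,v_t\})-f(\{v_1,\dots,v_{t-1}\})\}.$$
Then $\|c\|_2^2\le bf(X)/s$. Add $v_1,\dots,v_r$ to $Y'$ in order. Step $t$ gains at most $c_t$, and it gains nothing if $v_t=v'_t$. So $f(X)\le b+\sum_{t:v_t\ne v'_t}c_t$ for every $\mathbf v'\in B$. It follows that
$$f(X)\le b+\sqrt{bf(X)/s}\;d(\mathbf v,B).$$
Talagrand's and Jensen's inequalities give $\mathbb Ed(\mathbf v,B)^2\le4\ln(1/\Pr[B])$. Taking expectations above and applying Cauchy–Schwarz, we get $(\mu-b)^2\le(4b\mu/s)\ln(1/\Pr[B])$. □

**Algorithm 2: RoundAndRepair$(\eta,r,\sigma)$**

1. Run Algorithm 1. Put $\mu=(1-2\eta)(1-e^{-r/k})\beta$ and $b=\sigma\mu$.
2. Form $X$ from $r$ independent draws from the distribution $\bar x/k$.
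3. For each group $i$, try $s=1,2,4,\dots$ until a trial succeeds:
   - Draw $\lceil10s\ln n/(\eta^2b)\rceil$ fresh RR sets of group $i$. Let $\hat u(S)$ be the fraction that meet $S$.
   - Obtain $Y$ from $X$ by $s$ greedy steps for $\hat u$.
   - If $\hat u(Y)\ge b$, the trial succeeds. Set $Y_i=Y$ and $s_i=s$.
4. Return $\bigcup_iY_i$.

**Theorem 4.5.** *Let $\sigma\in(0,1)$ and $a=(1-\sigma)^2/(4\sigma)$. Suppose the integer $r\ge1$ satisfies*
$$r+g+\frac{20g}{e^a-1}\le k. \tag{3}$$
*Put $\rho=(1-16\eta)\sigma(1-e^{-r/k})$. With probability at least $2/3$, Algorithm 2 draws $O(k\log n/(\eta^2\rho\alpha^*))$ RR sets and returns a set $S$ with $|S|\le k$ and $\min_iu_i(S)\ge\rho\alpha^*$.*

*Proof.* Fix an output of Algorithm 1 that satisfies Lemma 4.3. Regard the batches of all trials as drawn in advance, independently of $X$.

*Coverage.* Given $X$, trial $(i,s)$ has at most $n^s$ possible results $Y$. By Lemma 4.1, all of them satisfy $u_i(Y)\ge(1-\eta)\hat u(Y)-\eta b$, except with probability $n^{-9s}$. These probabilities sum to less than $0.01$ over all trials. Outside that event, $u_i(Y_i)\ge(1-2\eta)b\ge\rho\alpha^*$ for every $i$.

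*Budget.* Every fixed set $R$ satisfies
$$\Pr[X\cap R\ne\emptyset]\ge1-e^{-r\bar x(R)/k}\ge(1-e^{-r/k})\min\{1,\bar x(R)\}.$$
Thus $\mathbb E_X\hat u(X)$ is an average of independent $[0,1]$ variables with mean at least $(1-e^{-r/k})\beta$. By Lemma 4.1 it is at least $\mu$, except with probability $n^{-10s}$. Applying Lemma 4.4 to $\hat u$, we see that trial $(i,s)$ fails with probability at most $n^{-10s}+e^{-as}$.

The number $s_i-1$ is the sum of $s$ over the failed trials of group $i$. For $0<q<1$, grouping the terms of the geometric series gives $\sum_{s=1,2,4,\dots}sq^s\le2q/(1-q)$. Hence
$$\mathbb E\sum_i(s_i-1)\le\frac{2g}{e^a-1}+\frac{2g}{n^{10}-1}\le\frac{2g}{e^a-1}+\frac1{200}.$$
By Markov's inequality and (3), $r+\sum_is_i\le k+1/20$ with probability at least $0.9$. The left side is an integer, so the budget is respected.

*Samples.* On the same event, the trials use $O(\sum_is_i\log n/(\eta^2b))=O(k\log n/(\eta^2b))$ RR sets, and $b\ge\rho\alpha^*$. The three failure probabilities sum to at most $0.13$. □

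For Theorem 3.1(a), let $0<\epsilon<1-1/e$ and take $\eta=\epsilon/20$, $\sigma=1-\eta$ and $r=\lceil(1-\eta)k\rceil$. Then $a\ge\eta^2/4$, so (3) holds for $g\le\eta^3k/82$. The ratio is at least $(1-18\eta)(1-1/e)\ge1-1/e-\epsilon$.

For Theorem 3.2(a), take $\eta=1/20$, $r=\lceil\delta k/4\rceil$ and $\sigma=1/(2+4\ln(1+40/\delta))$. Then $e^a-1\ge40/\delta$, so (3) holds for $g\le(1-\delta)k$ and $k\ge4/\delta$. The ratio is $\Omega(\delta/\ln(2/\delta))$.

**Complexity.** Truncating the run at the stated number of draws, with $\alpha$ in place of $\alpha^*$, gives the bounds on $\theta_\rho$. The running time is polynomial in $n$ and the number of draws. Together with Lemma 4.2, this proves all upper bounds in Section 3.

## 5. Lower Bounds

All our lower bounds come from one construction. A public network can serve all groups but one, and a hidden set of seeds can serve one unknown group.

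### 5.1 Hard Instance Construction

**Definition 5.1 (Template).** A *template* consists of an IC network $H$, a set of $h$ nodes called *ports*, nonnegative node weights $\omega_1,\dots,\omega_g$, and a nonempty set $J\subseteq\{1,\dots,g\}$. Let $f_i(S)$ be the expected $\omega_i$-weight reached by $S$. For every $j\in J$, we require a set $S_j$ of $k$ nodes that contains all ports and has $f_i(S_j)\ge1$ for all $i\ne j$.

The template is *$C$-bounded* if $h\ge k/C$, every $\omega_i$ has total weight at most $C$, and $H$ has at most $Cg^2k$ nodes. A port is *idle* if it is isolated and has weight zero.

**Lemma 5.1.** *Fix $C\ge1$ and $0<\epsilon\le1/2$, assume (1), and put $\bar\alpha=2\alpha$. Every $C$-bounded template yields a family of instances with at most $n$ nodes, partitioned into $g$ equal groups, with the following properties.*

*(i) Each instance has an index $j\in J$ and a seed set $S^*$ with $|u_i(S^*)/\bar\alpha-f_i(S_j)-\mathbf 1[i=j]|\le\epsilon$ for all $i$. Every seed set has $u_i(S)\le(C+3)\bar\alpha$ for all $i$.*

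*(ii) Call a seed set $S$ ordinary if some set $S'$ of at most $k$ nodes of $H$ satisfies $|u_i(S)/\bar\alpha-f_i(S')|\le\epsilon$ for all $i$. An algorithm that returns a non-ordinary set with probability at least $2/3$ on every instance needs $\Omega(|J|k\log n/\alpha)$ RR sets.*

*If $H$ is undirected, its ports are idle and $\alpha\le n^{-1/9}$, then the instances can be taken undirected.*

*Proof.* Put $\zeta=\epsilon/200$ and $m=\lfloor n^{1/10}\rfloor$. By the choice of $k_0$, both $k$ and $n$ are large.

*Step 1: hidden parts.* We give every group $i\in J$ additional weighted nodes. Let $\nu_i(S)$ be the expected weight that $S$ reaches among them, and put $\nu_i=0$ for $i\notin J$. Each port has $m$ *options*. A *planting* $(j,Z)$ consists of a group $j\in J$ and a choice $Z$ of one option per port.

- **Directed version.** An option is a new node with a probability-one arc to its port. Each group $i\in J$ gets $m$ new sinks, which share equally a total $\omega_i$-weight of $1/(1-(1-1/h)^h)\le2$. Every option has an arc of probability $p_0=\zeta/(2k)$ to every new sink. The planting raises this probability to $1/h$ on the arcs from $Z$ to the sinks of group $j$.
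- **Undirected version.** For each $i\in J$ and each port, the options are $m$ new disjoint paths with $\ell=\lceil3C/\zeta\rceil$ nodes. Their edges have probability $1/2$, and their nodes have $\omega_i$-weight $1/(h\ell)$. The planting raises the edge probabilities to $1$ on the chosen paths of group $j$.

In both versions, one seed in each chosen option gives $\nu_j=1$, and every seed set has $\nu_j\le2$. For an unplanted group, every seed set has $\nu_i\le\zeta$. Indeed, the directed version gives $\nu_i\le2k\max\{p_0,1/m\}$. In the undirected version, a seed reaches at most three path nodes in expectation, so $\nu_i\le3k/(h\ell)$.

*Step 2: groups.* Call the network built so far the *core*. It has $n_0=O(n^{0.12})$ nodes. Let $M=\lfloor n/g\rfloor$. To each core node $v$, attach $\lfloor M\bar\alpha\omega_i(v)\rfloor$ leaves belonging to group $i$, by edges that are always live in both directions. Each group receives at most $M/2$ leaves. This follows from $\bar\alpha(C+2)\le1/2$ in the directed version, and from $\bar\alpha(C+m)\le1/2$ in the undirected version.

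Put the core nodes in group 1, and fill every group to size $M$ with isolated nodes. Let $G_{j,Z}$ be the planted instance and $G_0$ the unplanted one. The family consists of all $G_{j,Z}$.

Given a seed set $S$, replace each leaf by its core node, which does not change the nodes reached. Let $S'$ consist of its nodes in $H$ and, in the directed version, the ports of its options. Then $|S'|\le k$ and
$$\big|u_i(S)-\bar\alpha(f_i(S')+\nu_i(S))\big|\le(2n_0+k)/M\le\epsilon\bar\alpha/2. \tag{4}$$
Replacing the ports in $S_j$ by one node of each chosen option gives $S^*$, and (i) follows. Inequality (4) also shows that every non-ordinary set in $G_{j,Z}$ has $\nu_j(S)>\epsilon/2$.

*Step 3: a planting is hard to detect.* Modify the oracle so that it returns a blank whenever the root is a core node. RR sets of groups other than $j$ then have the same law in $G_0$ and $G_{j,Z}$.

Consider $t$ draws from group $j$. Let $P_0$ be their law in $G_0$, and $P_1$ their law in $G_{j,Z}$ for a uniformly random $Z$. We bound the distance between these laws by the second-moment method for sparse mixtures (Ingster, 1997).

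A draw *exposes* an option in the following cases. In the directed version, a root attached to a new sink exposes all options, and we reveal their arcs to that sink. In the undirected version, a root attached to a path exposes that path, and we reveal all its edges. The RR sets are determined by the roots, the revealed states, and independent randomness that does not depend on the planting.

Condition on the roots, which have the same law in both cases. For an option $o$, let $\lambda_o$ be the likelihood ratio of its revealed states, planted against unplanted. Put $\Gamma_o=\mathbb E_0\lambda_o^2$. The data of different ports are independent under both laws. For one port, the likelihood ratio is $m^{-1}\sum_o\lambda_o$. Under $P_0$ its terms are independent, so it has mean $1$ and variance at most $m^{-2}\sum_o\Gamma_o$. We apply Cauchy–Schwarz, sum over the ports and average over the roots to obtain
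$$d_{TV}(P_0,P_1)\le\frac h2\sqrt{\frac{\max_o\mathbb E\Gamma_o}{m}}.$$

In the directed version, a draw exposes $o$ with probability at most $2\bar\alpha$. Each exposure multiplies $\Gamma_o$ by
$$1+\frac{(1/h-p_0)^2}{p_0(1-p_0)}\le1+\frac{4C^2}{\zeta k}.$$
In the undirected version, the probability is at most $\bar\alpha/h$ and the factor is $2^{\ell-1}$. In both cases $\mathbb E\Gamma_o\le\exp(C't\alpha/k)$, for a constant $C'=C'(C,\epsilon)$. Set
$$t=\Big\lfloor\frac{k\ln m}{2C'\alpha}\Big\rfloor .$$
Then $d_{TV}(P_0,P_1)\le km^{-1/4}\le0.01$.

*Step 4: a successful algorithm detects a planting.* Suppose an algorithm as in (ii) makes at most $|J|t/20=O(n^{0.23})$ draws. Each draw is blank with probability at most $n_0/M=O(n^{-0.87})$. Let the algorithm return $\emptyset$ at the first blank. It still succeeds with probability at least $0.65$.

On $G_0$, some $j\in J$ receives at most $t/20$ draws in expectation. It therefore receives more than $t/2$ draws with probability at most $0.1$. Fix this $j$, and put $t'=\lceil6/(\epsilon\bar\alpha)\rceil\le t/2$.

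Given $t$ draws from group $j$, run the algorithm on them in order and simulate the other groups. Declare "planted" if either of the following occurs:

- The algorithm requests more than $t/2$ draws from group $j$.
- One of the last $t'$ draws has its root attached to the hidden part and meets the output $S$.

Given the instance and $S$, each of the last $t'$ draws has the second property independently, with probability between $\bar\alpha\nu_j(S)-n_0/M$ and $\bar\alpha\nu_j(S)$. Under $P_0$, the test declares "planted" with probability at most $0.1+t'\bar\alpha\zeta<0.14$. Under $P_1$, a non-ordinary output gives each such draw probability at least $\epsilon\bar\alpha/3$. The test then declares "planted" with probability at least $0.65(1-e^{-2})>0.5$. This contradicts Step 3 and proves (ii). □

All instances in a family have the same nodes, arcs and groups. The lemma therefore holds even if the algorithm knows the graph and lacks only the probabilities.

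**Corollary 5.2.** *Fix $C$ and $\rho>\rho'\ge0$, and assume (1). Suppose a $C$-bounded template has $\min_if_i(S)\le\rho'$ whenever $|S|\le k$. Then $\theta_\rho=\Omega(|J|k\log n/\alpha)$.*

*Proof.* Choose $\epsilon\le1/2$ with $\rho(1-\epsilon)>\rho'+\epsilon$. By (i), $\alpha^*\ge(1-\epsilon)\bar\alpha\ge\alpha$. An ordinary set has maximin value at most $(\rho'+\epsilon)\bar\alpha<\rho\alpha^*$. Now apply (ii). □

The *trivial template* has $k-1$ idle ports and one more node, of weight $1$ for groups $2,\dots,g$. We take $J=\{1\}$ and $\omega_1=0$. It gives $\theta_\rho=\Omega(k\log n/\alpha)$ for every $\rho>0$, which completes Theorems 3.1(a) and 3.2(a). It also proves the remaining maximin lower bounds whenever $g$ is bounded by a constant.

### 5.2 Ratios Above 1 − 1/e

The next template formalizes the toy example. Its random covers are in the spirit of the partition systems of Feige (1998).

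*Proof of Theorem 3.1(b).* Let $g\ge2$, and fix $0<\kappa\le1/10$ with $1-1/e+4\kappa<\rho$. Take $h=\lfloor\kappa k\rfloor$ idle ports and $g$ disjoint blocks of $k-h$ source nodes each.

Group $i$ has $N=\lceil gk/\kappa^2\rceil$ sinks of weight $1/N$. Each of them chooses one source from every block $l\ne i$, uniformly and independently, and receives a probability-one arc from it. Block $j$ reaches all sinks of every group $i\ne j$. So we may take $J=\{1,\dots,g\}$, with $S_j$ equal to block $j$ together with the ports. The template is $C$-bounded for a constant $C=C(\kappa)$.

Fix a set of at most $k$ sources, containing a fraction $x_l$ of block $l$. Then $\sum_lx_l\le1+2\kappa$. Let $x_i$ be the largest fraction, and put $y=\max_{l\ne i}x_l$. We have $y\le0.6$ and $\sum_{l\ne i}x_l\le1+2\kappa-y$. A sink of group $i$ is therefore missed with probability
$$\prod_{l\ne i}(1-x_l)\ge\exp\Big(-\frac{1+2\kappa-y}{1-y}\Big)\ge e^{-1-5\kappa}\ge\frac1e-2\kappa .$$

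By Hoeffding's inequality, $f_i$ exceeds $1-1/e+3\kappa$ on this set with probability at most $e^{-2gk}$. There are at most $2^{gk}$ sets of sources, so some choice of arcs works for all of them. Seeds placed on sinks add at most $k/N\le\kappa$. Corollary 5.2 applies with $\rho'=1-1/e+4\kappa$. □

### 5.3 More Groups Than Seeds

*Proof of Theorem 3.2(b).* Take $k-1$ isolated ports. For $i<k$, group $i$ has weight $1$ on port $i$. Put $J=\{k,\dots,g\}$, so that $|J|\ge2$ and $|J|\ge\delta g/(1+\delta)$.

For each $j\in J$, add a source $s_j$ and a sink $t_j$, and give group $j$ weight $1$ on $t_j$. Add probability-one arcs $s_j\to t_i$ for all distinct $i,j\in J$. The set $S_j$ consists of $s_j$ and the ports.

A seed set with all $f_i>0$ must contain every port. It then has at most one other node, and no single node reaches all sinks. Corollary 5.2 applies with $\rho'=0$. □

### 5.4 Undirected Networks

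With undirected edges, the sinks of Section 5.2 would connect the blocks to one another. We instead use the influence that adjacent seeds waste on each other, an effect familiar from work on undirected networks (Khanna & Lucier, 2014). It forces a good seed set to encode a bit string. The linearity test of Blum, Luby, and Rubinfeld (1993) then forces this string to be close to a codeword.

We use the following result of Bellare et al. (1996). Suppose $\phi:\mathbb F_2^d\to\mathbb F_2$ violates $\phi(y)+\phi(y')=\phi(y+y')$ on a fraction $p$ of all pairs. Then $\phi$ differs from some linear function on at most a fraction $p$ of its inputs.

*Proof of Theorem 3.3.* We may assume $g\ge37$. Let $Q=2^d$ be the largest power of two with $9Q^2+1\le g$. The *variables* are the $q=2Q$ pairs $(l,y)\in\{1,2\}\times\mathbb F_2^d$. A *codeword* assigns bits to the variables and is linear in $y$ for each $l$. There are $Q^2=\Omega(g)$ codewords, and any two differ on at least $q/4$ variables.

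Put $\lambda=10^{-5}$ and $N=\lceil(1-\lambda^2)k/q\rceil$. For each variable $v$, take a complete bipartite graph with sides $X_{v,0},X_{v,1}$ of size $N$ and edge probability $\lambda/N$. Add $h=k-qN$ idle ports. Since $q\le\sqrt k$, we have $h\ge\lambda^2k/2$ for large $k$.

Let $a_{v,b}$ be the expected fraction of $X_{v,b}$ that is reached. We specify the weights through the resulting utilities.

- One *reference group* has utility $\sum_v(a_{v,0}+a_{v,1})/(q(1+\lambda-\lambda^2))$.
- There are $8Q^2$ *test groups*. Each is indexed by a triple $(v_1,v_2,v_3)=((l,y),(l,y'),(l,y+y'))$ and by bits $b_1,b_2,b_3$ of odd sum. Its utility is $a_{v_1,1-b_1}+a_{v_2,1-b_2}+a_{v_3,1-b_3}$.
- Each codeword $c$ has a group with utility $(4/q)\sum_va_{v,1-c(v)}$. These groups form $J$.

Any remaining groups copy the reference group. The template is $C$-bounded for an absolute constant $C$.

Let $S_c$ consist of the ports and all sides $X_{v,c(v)}$. Then $a_{v,c(v)}=1$ and $a_{v,1-c(v)}\ge1-e^{-\lambda}\ge\lambda-\lambda^2$. The reference group thus has utility at least $1$. So does each test group, because $c$ has even sum on its triple. So does the group of each other codeword, by the distance of the code.

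Now suppose a seed set gives every group utility at least $1-\lambda^2$. Let $s_{v,b}$ be the seeded fraction of $X_{v,b}$. An unseeded node is reached only if it has a live edge to a seed or starts a live path of two edges. Hence
$$a_{v,b}\le s_{v,b}+\lambda(1-s_{v,b})s_{v,1-b}+\lambda^2. \tag{5}$$
Write $\operatorname{avg}$ for the average over variables. We have $\operatorname{avg}(s_{v,0}+s_{v,1})\le1/(1-\lambda^2)$. The reference group and (5) give
$$1+\lambda-3\lambda^2\le\operatorname{avg}(a_{v,0}+a_{v,1})\le1+\lambda+4\lambda^2-2\lambda\operatorname{avg}(s_{v,0}s_{v,1}).$$
Thus $\operatorname{avg}(s_{v,0}s_{v,1})\le3.5\lambda$.

Call $v$ *bad* if both seeded fractions exceed $1/20$. The fraction $p$ of bad variables is at most $1400\lambda=0.014$. Let $z(v)$ index a side with the most seeds. If $v$ is not bad, (5) gives $a_{v,1-z(v)}\le0.1$.

If $z$ had odd sum on a test triple with no bad variable, the matching test group would have utility at most $0.3$. So $z$ passes all such tests. Each variable of a random triple is uniform within its half. Applying the result of Bellare et al. to both halves, we find a codeword $c$ that differs from $z$ on at most a fraction $3p$ of the variables. The group of $c$ then has utility at most $4(0.1+4p)<0.63$, a contradiction.

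Corollary 5.2, with the undirected family of Lemma 5.1, applies with $\rho'=1-\lambda^2$. □

### 5.5 The Disparity-penalized Objective

Under a disparity penalty, one extra group can make any mixture of plans unattractive.

*Proof of Theorem 3.4.* For equal groups, $F_\gamma=|V|\,\Phi(u_1,\dots,u_g)$, where
$$\Phi(f)=\frac1g\sum_if_i-\gamma\Big(\max_if_i-\min_if_i\Big).$$
The function $\Phi$ is positively homogeneous and $(1+2\gamma)$-Lipschitz for the maximum norm. Fix an integer $D\ge\max\{2,1/\gamma\}$ such that
$$\rho':=\max\{0,1-\gamma\}+(2+3\gamma)/D<\rho.$$
We construct a bounded template with $|J|=\Omega(g)$ and two properties. First, $f_i(S_j)=\mathbf 1[i\ne j]$ for all $i$ and all $j\in J$. Second, $\Phi(f(S))\le\rho'$ for all seed sets. For $g<D$, the trivial template has both.

For $g\ge D$, take $k-1$ idle ports, $J=\{1,\dots,g-1\}$, and a source $s_j$ for each $j\in J$. Every group has $D^2k$ sinks of equal weight. For $i\in J$, the sinks have total weight $1$ and probability-one arcs from all $s_j$ with $j\ne i$. The sinks of group $g$ have total weight $D$ and arcs of probability $1/D$ from all sources. Let $S_j$ consist of $s_j$ and the ports. The first property holds.

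Consider a seed set containing no sinks. With no source, $\Phi=0$. With one source, $\Phi\le1-\gamma$. With two or more, $f_i=1$ for all $i\in J$ and $f_g\ge2-1/D$, so
$$\Phi=1-(f_g-1)(\gamma-1/g)\le1-\gamma+(1+\gamma)/D.$$
Seeds on sinks change each $f_i$ by at most $1/D$. This proves the second property.

Apply Lemma 5.1 with $\epsilon$ so small that $\epsilon'=(1+2\gamma)\epsilon$ satisfies $\epsilon'\le1/2$ and $\rho(1-\epsilon')>\rho'+\epsilon'$. By (i),
$$F_\gamma(S^*)\ge(1-\epsilon')\bar\alpha|V|\ge\alpha|V|,$$
and all utilities are at most $K\alpha$ for $K=2(C+3)$. An ordinary set has $F_\gamma\le(\rho'+\epsilon')\bar\alpha|V|$, so it is not $\rho$-approximate. Part (ii) gives the lower bound. □

## 6. Conclusion and Discussion

ABRIS pays for a full collection of RR sets in every group. When there are sufficiently many seeds per group, its maximin ratio can be raised to $1-1/e-\epsilon$ at the sampling cost of a single group, up to a constant factor. In directed networks and in the range (1), every fixed ratio above $1-1/e$ brings back the whole factor $g$. The lower bounds count RR sets, and do not limit algorithms that read the edge probabilities directly. Three questions remain.

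- What happens at $\rho=1-1/e$ exactly, and how does the sample size grow as $\rho$ approaches this value?
- For each fixed value of $g/k$ in $(0,1)$, what is the best ratio attainable with $O(k\log n/\alpha)$ RR sets?
- Where does the jump occur in undirected networks? Our results place it between $1-1/e$ and $1-10^{-10}$, and only for polynomially small $\alpha$.
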